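\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\title[An Elementary Proof of a Verification Theorem]{An Elementary Proof of the Non-smooth Verification Theorem for Optimal Vaccination in a SIRS Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short and self-contained proof of the verification theorem of Federico, Ferrari and Torrente for optimal vaccination in a SIRS model. The theorem concerns bounded, nonnegative, semiconcave functions. Among these, a viscosity subsolution to the Hamilton-Jacobi-Bellman equation lies below the minimal cost when the discount rate is positive, and a viscosity supersolution dominates the cost of any feedback policy built from its one-sided derivatives in the susceptible variable. The original proof rests on the representation of the superdifferential as the convex hull of the reachable gradients. We replace that theory by one quadratic penalization, centered at a slightly shifted point. As an application, when the discount rate is positive, any viscosity solution in the above class equals the minimal cost, and its closed-loop equation has a solution from every initial state.
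\end{abstract}

\maketitle

{\textbf{Keywords}}: verification theorem; viscosity solution; semiconcavity; penalization; SIRS model; optimal vaccination.

\smallskip

{\textbf{MSC2020 subject classification}}: 49L25, 49K15, 49J52, 92D30.

\smallskip

{\textbf{JEL classification}}: C61, I18.

\section{Introduction}
\label{sec:intro}

Optimal control problems for compartmental epidemic models (cf.\ \cite{KM}) are usually nonconvex, because new infections depend on the product of two state variables. First-order conditions then do not certify that a policy is optimal, and one looks for a verification theorem based on the Hamilton-Jacobi-Bellman (HJB) equation. Since solutions to that equation may have kinks, the theorem has to be formulated for viscosity solutions.

Verification in the viscosity framework is studied in \cite{Zhou}, and textbook accounts are found in Chapter III of \cite{BCD} and Chapter 5 of \cite{YZ}. In the epidemic literature, optimality conditions in terms of semidifferentials are obtained in \cite{CGLZ} for a lockdown problem. Federico, Ferrari and Torrente \cite{FFT} consider vaccination in a SIRS (Susceptible-Infected-Recovered-Susceptible) model. Their main result, Theorem 3.3 in \cite{FFT}, applies to a bounded, nonnegative, semiconcave function $v$. It has the convenient feature that the feedback is computed from either one-sided derivative of $v$ with respect to the susceptible fraction $s$.

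The difficulty is that the supersolution inequality says nothing at a kink of $v$, where the subdifferential is empty. As observed in \cite{FFT}, the inequality has to be brought in from nearby points, and the first component of the limiting gradient has to be the prescribed one-sided derivative. In \cite{FFT} this is done through the structure theory of semiconcave functions, quoted from \cite{CS}. The argument uses Rademacher's theorem, the formula for directional derivatives as extrema over the superdifferential $D^+v$, and the theorem that $D^+v$ is the convex hull of the reachable gradients. It then selects an extreme point of a suitable face of $D^+v$.

In this paper we prove the theorem with none of these tools. Given a state $x$, we minimize
\[
y\mapsto v(y)+n^2\big|y-x-(\pm\tfrac1n,0)\big|^2
\]
near $x$. At the minimum point $v$ is touched from below, so the supersolution inequality applies. That point is within $O(n^{-2})$ of $x+(\pm\frac1n,0)$, and this forces the first component of the slope to approach the desired one-sided derivative (see Lemma \ref{lem:shift}). Both parts of the theorem are then read off from a single identity along trajectories (see Theorem \ref{thm:main}). The proof starts from the definition of semiconcavity. Beyond elementary calculus, it needs only compactness of closed balls and Lebesgue's fundamental theorem of calculus in one variable. The subsolution part requires a positive discount rate; this is implicit in \cite{FFT} and cannot be dispensed with (see Remark \ref{rem:scope}).

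The ingredients have well-known precedents. Quadratic penalization is the usual way to show that subdifferentials are nonempty on a dense set (cf.\ Chapter II of \cite{BCD}). For convex functions, the fact that approaching a point from a given direction selects a face of the subdifferential is Theorem 24.6 in \cite{Rock}. The chain rule along trajectories that we use is classical for convex functions \cite{Brezis}, and extends to subdifferentially regular ones (cf.\ Section 5 of \cite{DDKL}). Our contribution is to produce the subgradient and select the direction by one and the same minimization, which makes any description of $D^+v$ unnecessary.

We also apply the method to the closed-loop equation. In \cite{FFT} this is solved for almost every initial state by means of Regular Lagrangian Flows (cf.\ \cite{Ambrosio}), under additional conditions on the feedback map, and the identification of $v$ with the minimal cost is deduced. For a positive discount rate and a bounded, nonnegative, semiconcave viscosity solution, we obtain the identification, and existence from every initial state, without those conditions. We make no claim about uniqueness of the flow.

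Section \ref{sec:setting} recalls the control problem, and Section \ref{sec:main} contains the proof of the verification theorem. The application is given in Section \ref{sec:loop}, and Section \ref{sec:concl} concludes. The invariance of the state space is checked in the Appendix.

\section{Problem Formulation}
\label{sec:setting}

\subsection{The Controlled SIRS Model}

We keep the notation of \cite{FFT}. The state $x=(s,i)$ collects the susceptible and infected fractions of the population, and ranges over the open triangle
\[
\M:=\{(s,i)\in\R^2:\ s>0,\ i>0,\ s+i<1\}.
\]
Transmission, recovery and loss of immunity occur at rates $\beta,\gamma,\eta>0$. The vaccination rate takes values in $U:=[0,\overline U]$, where $\overline U>0$, and $\mathcal U$ is the set of measurable maps from $\R_+$ to $U$. Given $x\in\M$ and $u(\cdot)\in\mathcal U$, the trajectory $X=(S,I)$ solves
\begin{equation}
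\label{eq:state}
X'(t)=b(X(t),u(t))\quad\text{for a.e. }t>0,\qquad X(0)=x,
\end{equation}
where
\[
b(x,u):=\big(-\beta si-us+\eta(1-s-i),\ \beta si-\gamma i\big).
\]
The solution is unique and Lipschitz continuous, and it never leaves $\M$ (see Lemma \ref{lem:inv}).

\subsection{The Social Planner Problem}

For a discount rate $r\geq0$, the cost of a policy and the minimal cost are
\[
J(x;u):=\int_0^\infty e^{-rt}C(X(t),u(t))\,\dd t,\qquad V(x):=\inf_{u\in\mathcal U}J(x;u).
\]
The next assumption is in force throughout the paper.

\begin{assumption}
\label{ass:C}
The running cost $C:\M\times U\to\R_+$ is bounded, continuous, and strictly convex in the control variable.
\end{assumption}

In \cite{FFT} the cost is also taken Lipschitz and semiconcave in $x$. We shall not need this.

\section{The Verification Theorem}
\label{sec:main}

The HJB equation of the problem is
\begin{equation}
\label{eq:HJB}
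rv(x)=\Ham(x,Dv(x)),\qquad x\in\M,
\end{equation}
where, for $p=(p_s,p_i)\in\R^2$,
\[
\Ham(x,p):=\min_{u\in U}\Ham_{cv}(x,p;u),\qquad \Ham_{cv}(x,p;u):=\langle b(x,u),p\rangle+C(x,u).
\]
Since $U$ is compact, $\Ham$ is continuous. The part of $\Ham_{cv}$ that involves $u$ is $C(x,u)-usp_s$. Hence the minimizer is unique and does not depend on $p_i$; we call it $U^\star(x,p_s)$.

For $v:\M\to\R$, the superdifferential and the subdifferential at $x$ are
\begin{align*}
D^+v(x)&:=\{p\in\R^2:\ v(y)\leq v(x)+\langle p,y-x\rangle+o(|y-x|)\ \text{as }y\to x\},\\
D^-v(x)&:=\{p\in\R^2:\ v(y)\geq v(x)+\langle p,y-x\rangle+o(|y-x|)\ \text{as }y\to x\}.
\end{align*}
A continuous $v$ is a \emph{viscosity subsolution} to \eqref{eq:HJB} if $rv(x)\leq\Ham(x,p)$ for all $x\in\M$ and $p\in D^+v(x)$. It is a \emph{viscosity supersolution} if $rv(x)\geq\Ham(x,p)$ for all $x\in\M$ and $p\in D^-v(x)$, and a \emph{viscosity solution} if it is both.

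The function $v$ is \emph{semiconcave} if, for some $K\geq0$,
\begin{equation}
\label{eq:sc}
\mu v(y)+(1-\mu)v(y')-v\big(\mu y+(1-\mu)y'\big)\leq K\mu(1-\mu)|y-y'|^2
\end{equation}
for all $y,y'\in\M$ and $\mu\in[0,1]$. This says that $v-K|\cdot|^2$ is concave, so we may define
\[
\partial_s^\pm v(s,i):=\lim_{h\to0^\pm}\frac{v(s+h,i)-v(s,i)}{h}\in\R,\qquad
\partial_s^*v:=\{\partial_s^+v,\partial_s^-v\}.
\]

We need two standard consequences of \eqref{eq:sc}, and we include their proof.

\begin{lemma}
\label{lem:basic}
Let $v:\M\to\R_+$ be bounded and semiconcave. Then $v$ is locally Lipschitz, and
\begin{equation}
\label{eq:above}
v(y)\leq v(z)+\langle q,y-z\rangle+K|y-z|^2\qquad\text{for all }y,z\in\M,\ q\in D^-v(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $y\neq z$, and let $\lambda>0$ be such that $y':=z-\lambda(y-z)\in\M$. With $\mu=\lambda/(1+\lambda)$, inequality \eqref{eq:sc} reads
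\[
v(y)-v(z)\leq\frac{v(z)-v(y')}{\lambda}+K(1+\lambda)|y-z|^2.
\]
If $q\in D^-v(z)$, the fraction is at most $\langle q,y-z\rangle+o(1)$ as $\lambda\downarrow0$, which gives \eqref{eq:above}. If $y$ and $z$ are at distance more than $\delta>0$ from $\partial\M$, take $\lambda=\delta/|y-z|$. Since $(1+\lambda)|y-z|=|y-y'|\leq2$, we get $v(y)-v(z)\leq(\delta^{-1}\sup v+2K)|y-z|$.
\end{proof}

The next lemma takes the place of the structure theory of the superdifferential.

\begin{lemma}
\label{lem:shift}
Let $v:\M\to\R_+$ be bounded and semiconcave, $x\in\M$, and $a\in\partial_s^*v(x)$. Then there are $x_n\to x$ and $q_n\in D^-v(x_n)$ such that $q_n$ converges to a vector $p\in D^+v(x)$ with $p_s=a$.
\end{lemma}

\begin{proof}
Put $h_n:=\pm1/n$, according as $a=\partial_s^\pm v(x)$, and $z_n:=x+(h_n,0)$. Let $B\subset\M$ be a closed ball centered at $x$, and let $L$ be a Lipschitz constant of $v$ on $B$. For $n$ so large that $z_n\in B$, let $x_n$ minimize
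\[
y\mapsto v(y)+n^2|y-z_n|^2
\]
over $B$. Comparison with $y=z_n$ gives $n^2|x_n-z_n|^2\leq v(z_n)-v(x_n)\leq L|x_n-z_n|$, that is,
\begin{equation}
\label{eq:close}
|x_n-z_n|\leq L/n^2.
\end{equation}
For large $n$ the minimum is thus interior, so $q_n:=2n^2(z_n-x_n)\in D^-v(x_n)$. As $|q_n|\leq2L$, we may pass to a subsequence along which $q_n\to p$. Letting $n\to\infty$ in \eqref{eq:above} with $(z,q)=(x_n,q_n)$, we find
\begin{equation}
\label{eq:limit}
v(y)\leq v(x)+\langle p,y-x\rangle+K|y-x|^2\qquad\text{for all }y\in\M,
\end{equation}
and so $p\in D^+v(x)$. Finally, \eqref{eq:above} at $y=x$ and \eqref{eq:limit} at $y=x_n$ give
\[
\langle q_n,x_n-x\rangle-K|x_n-x|^2\ \leq\ v(x_n)-v(x)\ \leq\ \langle p,x_n-x\rangle+K|x_n-x|^2.
\]
By \eqref{eq:close}, both outer terms are $h_np_s+o(1/n)$, while the middle one is $v(z_n)-v(x)+O(1/n^2)=h_na+o(1/n)$. Hence $p_s=a$.
\end{proof}

We can now prove Theorem 3.3 of \cite{FFT}.

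\begin{theorem}[Non-smooth Verification Theorem]
\label{thm:main}
Let Assumption \ref{ass:C} hold, and let $v:\M\to\R_+$ be bounded and semiconcave.
\begin{enumerate}
\item If $r>0$ and $v$ is a viscosity subsolution to \eqref{eq:HJB}, then $v\leq V$ on $\M$.
\item Let $r\geq0$ and let $v$ be a viscosity supersolution to \eqref{eq:HJB}. Suppose that $u^\star\in\mathcal U$ and its trajectory $X^\star$ from $x\in\M$ satisfy
\begin{equation}
\label{eq:feedback}
u^\star(t)\in U^\star\big(X^\star(t),\partial_s^*v(X^\star(t))\big)\qquad\text{for a.e. }t\geq0.
\end{equation}
Then $v(x)\geq J(x;u^\star)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $u\in\mathcal U$ with trajectory $X$ from $x\in\M$, set
\begin{equation}
\label{eq:G}
G(t):=e^{-rt}v(X(t))+\int_0^te^{-r\tau}C(X(\tau),u(\tau))\,\dd\tau.
\end{equation}
By Lemma \ref{lem:basic}, $v\circ X$ and $G$ are locally Lipschitz. At almost every $t>0$, therefore, $v\circ X$ is differentiable, \eqref{eq:state} holds, and the derivative of the integral is its integrand. At such a time, every $p\in D^+v(X(t))$ satisfies
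\[
v(X(t+h))-v(X(t))\leq h\langle p,X'(t)\rangle+o(|h|).
\]
Since $h$ may have either sign, $(v\circ X)'(t)=\langle p,X'(t)\rangle$. Hence, for a.e.\ $t>0$,
\begin{equation}
\label{eq:identity}
e^{rt}G'(t)=\Ham_{cv}(X(t),p;u(t))-rv(X(t))\qquad\text{for every }p\in D^+v(X(t)).
\end{equation}

\emph{Part (1).} The set $D^+v(X(t))$ is nonempty by Lemma \ref{lem:shift}. Since $\Ham_{cv}\geq\Ham$, the subsolution inequality and \eqref{eq:identity} give $G'\geq0$ a.e. Thus $v(x)=G(0)\leq G(T)$, and $G(T)\to J(x;u)$ as $T\to\infty$ because $v$ is bounded and $r>0$. It remains to take the infimum over $u$.

\smallskip

\emph{Part (2).} Take $u=u^\star$, and fix a time $t$ at which \eqref{eq:feedback} and \eqref{eq:identity} hold. Write $y:=X^\star(t)$, so that $u^\star(t)=U^\star(y,a)$ for some $a\in\partial_s^*v(y)$. Apply Lemma \ref{lem:shift} to $y$ and $a$. Since $p_s=a$ and $v$ is a supersolution,
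\begin{equation}
\label{eq:super}
\Ham_{cv}\big(y,p;U^\star(y,a)\big)=\Ham(y,p)=\lim_{n\to\infty}\Ham(x_n,q_n)\leq\lim_{n\to\infty}rv(x_n)=rv(y).
\end{equation}
So $G'\leq0$ a.e.\ by \eqref{eq:identity}. As $v\geq0$, we obtain
\[
v(x)=G(0)\geq G(T)\geq\int_0^Te^{-rt}C(X^\star(t),u^\star(t))\,\dd t,
\]
and the claim follows on letting $T\to\infty$.
\end{proof}

\begin{remark}
\label{rem:scope}
We add three comments on the statement in \cite{FFT}.
\begin{itemize}
\item[(a)] The model there is set up with $r\geq0$, but the proof of Part (1) discards the term $e^{-rT}v(X(T))$ as $T\to\infty$, which presupposes $r>0$. For $r=0$ that part is false: if $C(x,u)=u^2$, then $V\equiv0$, whereas $v\equiv1$ solves \eqref{eq:HJB}.
\item[(b)] Formulas (3.5) and (3.6) of the arXiv version of \cite{FFT} interchange $D^+$ and $D^-$, although the arguments there follow the usual convention, as we do. Our proof covers the other reading too. Indeed, either inequality between $rv$ and $\Ham$ holds at the vector $p$ of Lemma \ref{lem:shift}: directly if it is assumed on $D^+v$, and in the limit if it is assumed on $D^-v$.
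\item[(c)] Local semiconcavity is enough, since the proofs of both lemmas work on any open ball in $\M$ on which \eqref{eq:sc} holds.
\end{itemize}
\end{remark}

\section{An Application to the Closed-Loop Equation}
\label{sec:loop}

Nothing in this section is needed for Theorem \ref{thm:main}. We show that, for a viscosity solution and $r>0$, condition \eqref{eq:feedback} can always be met. The result should be compared with Proposition 3.5 and Corollary 3.7 of \cite{FFT}. Step 1 below is the sample-and-hold construction of feedback theory (cf.\ \cite{CLSS,Rifford}), and Step 2 is the classical direct method.

\begin{proposition}
\label{prop:loop}
Let Assumption \ref{ass:C} hold, let $r>0$, and let $v:\M\to\R_+$ be a bounded semiconcave viscosity solution to \eqref{eq:HJB}. Then $v=V$, and an optimal control exists for every $x\in\M$. The trajectory of any optimal control solves, for both signs, the closed-loop equation
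\begin{equation}
\label{eq:loop}
X'(t)=b\big(X(t),U^\star(X(t),\partial_s^\pm v(X(t)))\big)\quad\text{for a.e. }t>0,\qquad X(0)=x.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} We show that $V(x)\leq v(x)$. Fix $T>0$. By Lemma \ref{lem:inv}, all trajectories from $x$ stay up to time $T$ in a compact set $Q\subset\M$. For each $y\in Q$, let $p(y)$ be given by Lemma \ref{lem:shift} with $a=\partial_s^+v(y)$. These vectors satisfy \eqref{eq:limit} and \eqref{eq:super} at the point $y$, and they are bounded on $Q$ because $v$ is locally Lipschitz.

For an integer $N\geq1$, let $\delta:=T/N$ and $t_k:=k\delta$. Define a control recursively: given $y_k:=X(t_k)$ with $k<N$, use $u_k:=U^\star(y_k,\partial_s^+v(y_k))$ on $[t_k,t_{k+1})$; after time $T$ use the value $0$. Then $y_{k+1}=y_k+\delta b(y_k,u_k)+O(\delta^2)$. By \eqref{eq:limit}, the uniform continuity of $C$ on $Q\times U$, and \eqref{eq:super}, the function \eqref{eq:G} satisfies
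\[
G(t_{k+1})-G(t_k)\leq\delta e^{-rt_k}\big(\Ham_{cv}(y_k,p(y_k);u_k)-rv(y_k)\big)+o(\delta)\leq o(\delta),
\]
uniformly in $k$. Summing gives $G(T)\leq v(x)+o(1)$ as $N\to\infty$. Hence $V(x)\leq v(x)+r^{-1}e^{-rT}\sup C$, and we let $T\to\infty$. Together with Theorem \ref{thm:main}(1), this proves $v=V$.

\smallskip

\emph{Step 2.} Let $(u_n)$ be a minimizing sequence at $x$, with trajectories $X_n$. The set $\mathcal U$ is bounded, closed and convex in $L^2(\R_+;e^{-rt}\dd t)$, and the $X_n$ are uniformly Lipschitz. Along a subsequence, therefore, $u_n\to u\in\mathcal U$ weakly and $X_n\to X$ locally uniformly. Since $b$ is affine in $u$, the integral form of \eqref{eq:state} passes to the limit, so $X$ is the trajectory of $u$. The functional $F(w):=\int_0^\infty e^{-rt}C(X(t),w(t))\,\dd t$ is convex and strongly continuous on $\mathcal U$, hence weakly lower semicontinuous. Moreover, $J(x;u_n)-F(u_n)\to0$ by dominated convergence. Thus $J(x;u)=F(u)\leq\liminf_nF(u_n)=V(x)$, and $u$ is optimal.

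\smallskip

\emph{Step 3.} For any optimal $u$, the function $G$ is nondecreasing and $G(0)=v(x)=J(x;u)=\lim_{T\to\infty}G(T)$. It is therefore constant. By \eqref{eq:identity} and the subsolution inequality, for a.e.\ $t$,
\[
\Ham_{cv}(X(t),p;u(t))=rv(X(t))\leq\Ham(X(t),p)\qquad\text{for every }p\in D^+v(X(t)).
\]
Thus $u(t)=U^\star(X(t),p_s)$ for every such $p$. By Lemma \ref{lem:shift} we may take $p_s=\partial_s^\pm v(X(t))$, and \eqref{eq:loop} follows.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The verification theorem of \cite{FFT} needs, at each state and for each one-sided derivative, a single supergradient that inherits the supersolution inequality. A penalization with a shifted center constructs it directly. With a positive discount rate, the same vector identifies any bounded, nonnegative, semiconcave viscosity solution with the minimal cost, and shows that optimal trajectories solve the closed-loop equation. We have not addressed the existence of such a solution, that is, the semiconcavity of $V$.

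Apart from the invariance of $\M$, the only special feature of the SIRS dynamics used in Section \ref{sec:main} is that the control acts along one direction. It would be interesting to find feedback rules that are equally easy to verify when the planner has several instruments, such as vaccination and isolation.

\appendix

\section{A Technical Result}

For completeness we check that the problem is well posed (cf.\ Lemma A.1 in \cite{FFT}).

\begin{lemma}
\label{lem:inv}
For $x=(s,i)\in\M$ and $u\in\mathcal U$, equation \eqref{eq:state} has a unique solution on $\R_+$, and it is Lipschitz with a constant independent of $x$ and $u$. With $R:=1-S-I$ and $\kappa:=\beta+\gamma+\eta+\overline U$,
\[
\min\{S(t),I(t),R(t)\}\geq e^{-\kappa t}\min\{s,i,1-s-i\}>0,\qquad t\geq0.
\]
\end{lemma}

\begin{proof}
As $b$ is a polynomial, there is a unique local Carath\'eodory solution. While it lies in $\M$, we have $S'\geq-(\beta+\overline U)S$, $I'\geq-\gamma I$ and $R'=\gamma I+uS-\eta R\geq-\eta R$, which give the bound. On bounded time intervals the solution thus stays in a compact subset of $\M$, so it is global. Finally, $|X'|\leq\sup_{\M\times U}|b|<\infty$.
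\end{proof}

\end{document}
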